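\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\hol}{\mathfrak{hol}}
\DeclareMathOperator{\Hol}{Hol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Exceptional connections of Amari families and their realization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A statistical manifold carries a line of Amari connections $\nabla^{(a)}$,
$a\in\R$. Call $a$ exceptional if the holonomy group of $\nabla^{(a)}$ has
smaller dimension than that of some other member of the line. We determine
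which sets of exceptional values occur. For smooth manifolds of any given
dimension $n\geq2$, a set $S\subset(0,\infty)$ is the set of positive
exceptional values of a statistical structure if and only if it satisfies the
M\"untz condition $\sum_{a\in S}(1+a)^{-1}<\infty$. Thus the holonomy can drop
exactly at the perfect squares, but it cannot drop at all the primes. For
real-analytic manifolds the number of exceptional values is bounded in terms
of the dimension. For analytic surfaces we obtain a complete answer: there are
at most seven, and every set $\{0,\pm a_1,\pm a_2,\pm a_3\}$ occurs on the
torus. On a closed analytic surface of nonzero Euler characteristic the sharp
bound is three. We also exhibit an explicit three-dimensional exponential
family whose exceptional values are $0$, $\pm1/3$ and $\pm1$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The Amari connections of a statistical model depend affinely on a real
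parameter, but their holonomy can jump as that parameter varies. The
Levi--Civita connection, $a=0$, always preserves a metric, and on an
exponential family the connections $a=\pm1$ are flat
\cite{AmariNagaoka2000,Lauritzen1987}. We study the set of all such jumps,
\begin{equation}
  E=\Bigl\{a\in\R:\ \dim\Hol_0(\nabla^{(a)})
  <\max_{b\in\R}\dim\Hol_0(\nabla^{(b)})\Bigr\}.
  \label{eq:E}
\end{equation}
The questions are how large $E$ can be, where its points can lie, and how the
answers depend on the regularity and the topology of the model.

These questions are suggested by a theorem of Coatanhay and Dr\'emeau
\cite{CoatanhayDremeau2026}. For the two-dimensional reflection quotient of a
partially observed CIR--OU process, they find restricted holonomy $SO(2)$ at
$a=0$ and $GL^+(2,\R)$ at every other value, so that $E=\{0\}$. Further
exceptional values are excluded there by resultant and positivity certificates
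specific to the model. This leaves open what could have happened in another
model.

Other work on holonomy in information geometry has mostly concerned one
connection or one dual pair. The Levi--Civita case is treated in
\cite{LiSunTaoJiu2014}. Perrone \cite{Perrone2015} describes duality as a
Cartan involution, and Yeroshkin \cite{Yeroshkin2020} realizes many groups as
holonomy groups of the statistical connection of a manifold with density.
Dependence on $a$ appears in the work of Bauer, Le~Brigant and Maor
\cite{BauerLeBrigantMaor2025}, who show that on the space of probability
densities, and in two-dimensional exponential examples, only $a=0,\pm1$ give
metric connections. We know of no earlier general restriction on $E$ beyond
the symmetry $E=-E$ that follows from duality.

Our first result is that every smooth connected statistical manifold satisfies
\begin{equation}
  \sum_{a\in E}\frac1{1+|a|}<\infty,
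  \label{eq:muntz}
\end{equation}
and that every symmetric set containing $0$ and satisfying \eqref{eq:muntz}
occurs. In each dimension $n\geq2$ it can be realized with
\begin{equation}
  \Hol_0(\nabla^{(a)})=
  \begin{cases}
    SO(n),&a\in E,\\
    SL(n,\R),&a\notin E.
  \end{cases}
  \label{eq:intro-realization}
\end{equation}
It can also be realized on every surface, with holonomy $GL^+(2,\R)$ off $E$.
The inequality holds because $\nabla^{(a)}$ is unitary when $a$ is imaginary.
This leads to a Blaschke condition, as in the standard proof of the
M\"untz--Sz\'asz theorem \cite[Chapter~15]{Rudin1987}.

For the converse we separate two curved Riemannian regions by a wall in which
all the connections are flat, and arrange that transport across the wall is
trivial exactly when $a\in E$. Three existing ideas enter. The transport is
the hyperbolic development of a rescaled plane curve, a device used by Hambly
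and Lyons \cite{HamblyLyons2010}. Band-limited functions with prescribed
M\"untz zeros go back to Luxemburg and Korevaar \cite{LuxemburgKorevaar1971},
and were recently used to prescribe Schr\"odinger resonances
\cite{BelovGubkin2026}. Finally, producing a compactly supported
Zakharov--Shabat potential from a band-limited scattering coefficient is known
in optical communication as $b$-modulation \cite{Wahls2017,Vaibhav2018}. We
prove the versions that we need.

Analytic models behave differently. Their exceptional sets are finite, and
for analytic surfaces the possible sets are exactly
\begin{equation}
  E=\varnothing
  \qquad\text{and}\qquad
  E=\{0,\pm a_1,\ldots,\pm a_r\},\quad 0\leq r\leq3.
  \label{eq:intro-seven}
\end{equation}
The bound comes from three conics on which every parallel line field must lie.
On a closed surface with nonzero Euler characteristic it improves to
$r\leq1$. The same argument shows that an analytic surface has at most three
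locally metric Amari connections, unless all its restricted holonomy groups
are abelian.

Section~\ref{sec:example} fixes notation and solves an exponential family with
five exceptional values. Section~\ref{sec:necessity} proves \eqref{eq:muntz},
and Section~\ref{sec:walls} proves its converse. Section~\ref{sec:analytic}
treats analytic manifolds. The one-dimensional inverse problem behind the wall
is solved in the appendix.

\section{A solvable exponential family}
\label{sec:example}

Before turning to general results, we show that exceptional values other than
$0$ and $\pm1$ already occur in an ordinary parametric model.

\subsection{The Amari family and its holonomy}

A statistical manifold $(M,g,T)$ is a connected smooth Riemannian manifold of
dimension $n\geq2$ with a smooth symmetric cubic tensor $T$. It is called
analytic if $M$, $g$ and $T$ are real-analytic. With $\nabla^{(0)}$ the
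Levi--Civita connection, set
\begin{equation}
  \nabla^{(a)}_X=\nabla^{(0)}_X+aK_X,
  \qquad
  g(K_XY,Z)=-\tfrac12T(X,Y,Z).
  \label{eq:amari}
\end{equation}
Each $K_X$ is self-adjoint, and $K_XY=K_YX$. The curvature is
\begin{equation}
  R^{(a)}(X,Y)=R^{(0)}(X,Y)+a\,(d^{\nabla^{(0)}}K)(X,Y)+a^2[K_X,K_Y].
  \label{eq:curvature}
\end{equation}

Write $P^{(a)}_\gamma$ for parallel transport along a path $\gamma$, and
$\hol^{(a)}$ for the holonomy algebra at a base point $o$. By the
Ambrose--Singer theorem \cite{AmbroseSinger1953}, $\hol^{(a)}$ is the linear
span of the endomorphisms
\begin{equation}
  (P^{(a)}_\gamma)^{-1}R^{(a)}(X,Y)\,P^{(a)}_\gamma,
  \label{eq:AS}
\end{equation}
where $\gamma$ starts at $o$ and $X,Y$ are tangent at its endpoint. As the
base point varies, the holonomy algebras form a parallel subbundle of
$\operatorname{End}(TM)$. Duality says that $P^{(-a)}_\gamma$ is the inverse
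adjoint of $P^{(a)}_\gamma$, and therefore $E=-E$. Replacing $T$ by $cT$,
with $c>0$, replaces $E$ by $E/c$.

\subsection{Stable variables with a common shock}

Fix $0<p<1$. Let $S_0,\ldots,S_3$ be independent positive stable variables
with $\mathbb E e^{-uS_i}=e^{-u^p}$. Tilt the law of
$(S_1+S_0,S_2+S_0,S_3+S_0)$ by $y\mapsto e^{-\langle x,y\rangle}$, where
$x\in(0,\infty)^3$. The resulting exponential family has potential
\begin{equation}
  \Psi(x)=-x_1^p-x_2^p-x_3^p-(x_1+x_2+x_3)^p,
  \qquad g=\partial^2\Psi,\quad T=\partial^3\Psi.
  \label{eq:stable}
\end{equation}
For $p=1/2$ the four tilted summands are inverse Gaussian. As usual for a
homogeneous potential \cite{Totaro2004}, the geometry is governed by the Euler
field $N=\sum_ix_i\partial_i$.

\begin{proposition}[Five exceptional values]
\label{prop:stable}
For the family \eqref{eq:stable},
\[
  E=\Bigl\{0,\ \pm\frac p{2-p},\ \pm1\Bigr\},
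\]
and $\Hol_0(\nabla^{(a)})=SL(3,\R)$ for $a\notin E$.
\end{proposition}

\begin{proof}
Put $b=(2-p)/2$. In the coordinates $x$ we have
$\nabla^{(a)}=\partial+(a-1)K$, and homogeneity gives $K_XN=bX$. Hence
\begin{equation}
  \nabla^{(a)}_XN=c(a)X,
  \qquad
  \nabla^{(a)}_XN^\flat=c(-a)X^\flat,
  \qquad
  c(a)=\frac p2+ab,
  \label{eq:euler}
\end{equation}
the second identity following by duality. Flatness at $a=\pm1$ gives
$R^{(a)}(X,Y)=(a^2-1)[K_X,K_Y]$, so $\hol^{(a)}\subset\mathfrak{sl}(3,\R)$.
The inclusion is strict at $a=0,\pm1$. By \eqref{eq:euler} it is also strict
when $c(a)c(-a)=0$, that is, at $a=\pm p/(2-p)$. Assume from now on that $a$
is none of these five values.

Let $\Pi=N^\perp$, and let $J$ be the rotation of $\Pi$ through a right angle,
extended by $JN=0$. Each $[K_X,K_Y]$ is skew and annihilates $N$, so it is a
multiple of $J$. At $o=(1,1,1)$ we have $\Pi=\{X:\sum X_i=0\}$, and for
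$X,Y\in\Pi$,
\begin{equation}
  K_XY=b\Bigl(X\circ Y-\frac{\langle X,Y\rangle}3N\Bigr)
  +\frac{b\,\langle X,Y\rangle}{3+3^p}N.
  \label{eq:stable-K}
\end{equation}
Here $\circ$ is the componentwise product, $\langle\cdot,\cdot\rangle$ is
Euclidean, and the first term lies in $\Pi$. For a Euclidean orthonormal basis
$X,Y$ of $\Pi$ this yields
\[
  g([K_X,K_Y]Y,X)=p(1-p)b^2\Bigl(\frac1{3+3^p}-\frac13\Bigr)\neq0.
\]
Thus $J$ is a section of the holonomy bundle near $o$, and
$Z=\nabla^{(a)}_XJ$ belongs to $\hol^{(a)}$. So do the components of $Z$ in
the eigenspaces of $(\operatorname{ad}J)^2$, whose eigenvalues are $0,-1,-4$.

Take $X=(1,1,-2)$. The $(-4)$-component of $Z$ is the trace-free symmetric
part of its $\Pi$-block. It equals $a[K_X^\Pi,J]$, where $K^\Pi_X$ is the
$\Pi$-block of $K_X$. By \eqref{eq:stable-K} that block has eigenvalues
$\pm b$, so the component is nonzero. Together with $J$ it generates
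$\mathfrak{sl}(\Pi)$.

Differentiating $JN=0$ and $N^\flat\circ J=0$ shows that the
$(-1)$-component of $Z$ is
\[
  \frac{-c(a)\,V\otimes N^\flat+c(-a)\,N\otimes V^\flat}{g(N,N)},
  \qquad V=JX.
\]
The two summands are eigenvectors, with eigenvalues $1$ and $-1$, of the
bracket with the symmetric element of $\mathfrak{sl}(\Pi)$ that fixes $V$.
Both therefore lie in $\hol^{(a)}$. With $\mathfrak{sl}(\Pi)$ they generate
$\mathfrak{sl}(3,\R)$.
\end{proof}

\section{Imaginary parameters and the M\"untz condition}
\label{sec:necessity}

Call a subset of $\R$ \emph{sparse} if it satisfies \eqref{eq:muntz}. To show
that exceptional sets are sparse, we let the parameter in \eqref{eq:amari} be
a complex number $z$ and work on $TM\otimes\C$.

\subsection{Growth of parallel transport}

\begin{lemma}[Transport as an entire function]
\label{lem:growth}
For each piecewise smooth path $\gamma$, the map $z\mapsto P^{(z)}_\gamma$ is
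entire and
\[
  \bigl\|(P^{(z)}_\gamma)^{\pm1}\bigr\|\leq e^{L_\gamma|\re z|},
  \qquad L_\gamma=\int\|K_{\dot\gamma}\|\,dt.
\]
\end{lemma}

\begin{proof}
In a $\nabla^{(0)}$-parallel orthonormal frame along $\gamma$, the transport
equation is $\dot v=-zK_{\dot\gamma}v$. Its solutions are entire in $z$.
Since $K_{\dot\gamma}$ is real and symmetric,
$\frac d{dt}|v|^2=-2(\re z)\,v^*K_{\dot\gamma}v$. Gronwall's inequality,
applied in both directions, gives the bounds.
\end{proof}

\begin{lemma}[Real zeros]
\label{lem:zeros}
If $F\not\equiv0$ is entire and $|F(z)|\leq C(1+|z|)^me^{L|\re z|}$, then its
set of real zeros is sparse.
\end{lemma}

\begin{proof}
The functions $F(\pm z)e^{-Lz}(1+z)^{-m}$ are bounded on $\re z>0$. The
Blaschke condition for that half-plane gives $\sum|a|/(1+a^2)<\infty$ over
the real zeros $a$ of $F$. Only finitely many of them lie in $[-1,1]$.
\end{proof}

\subsection{Sparseness of the exceptional set}

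\begin{theorem}[Necessity of the M\"untz condition]
\label{thm:necessity}
The exceptional set of every statistical manifold is sparse. Likewise, for
each tensor type, the dimension of the space of $\nabla^{(a)}$-parallel tensor
fields of that type equals its minimum outside a sparse set of values of $a$.
\end{theorem}

\begin{proof}
Let $r$ be the largest dimension of $\hol^{(a)}$, attained at $a_0$. We may
assume $r>0$. Choose $r$ triples $(\gamma,X,Y)$ for which the endomorphisms
\eqref{eq:AS} are independent at $a_0$. Choose an $r\times r$ minor $F(a)$ of
their entries with $F(a_0)\neq0$. Then $F$ vanishes on $E$. By
\eqref{eq:curvature} and Lemma~\ref{lem:growth}, it satisfies the hypothesis
of Lemma~\ref{lem:zeros}.

For the second statement, let $a_0$ minimize the dimension. Parallel tensors
correspond to tensors at $o$ fixed by all loops, and at $a_0$ finitely many
loops suffice to cut out this subspace. Apply Lemma~\ref{lem:zeros} to a
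largest minor of the resulting linear system that is nonzero at $a_0$.
\end{proof}

No compactness or completeness is assumed. For instance, if $\nabla^{(a)}$
has a nonzero parallel vector field for every prime $a$, then it has one for
every real $a$.

\section{Flat walls and the realization of sparse sets}
\label{sec:walls}

Throughout this section, $E=\{0\}\cup\{\pm a_j\}$ is a prescribed sparse set,
with distinct $a_j>0$. The list of the $a_j$ may be empty, finite or infinite.
Since $T$ can be rescaled at the end, we assume that $\sum_j1/a_j\leq1/4$. Put
\[
  \sigma=\begin{pmatrix}1&0\\0&-1\end{pmatrix},
  \qquad
  J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},
  \qquad
  \sigma_\theta=e^{\theta J}\sigma e^{-\theta J}.
\]
Thus $(I+\sigma_\theta)/2$ is the orthogonal projection onto
$(\cos\theta,\sin\theta)$.

\subsection{A propagator that is trivial on a prescribed set}

The analytic input is the following statement, proved in
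Appendix~\ref{app:potential}.

\begin{proposition}[A potential with prescribed zeros]
\label{prop:potential}
There is a smooth real function $q$, supported in $[-1,1]$, with
$|q|\leq1/4$ and $\int q=0$, such that the propagator of
\begin{equation}
  y'=(a\sigma+q(s)J)\,y
  \label{eq:ZS}
\end{equation}
from $s=-1$ to $s=1$ has the form
\[
  W(a)=\begin{pmatrix}A(a)&-B(a)\\B(a)&A(-a)\end{pmatrix},
\]
where the set of real zeros of $B$ is exactly $E$.
\end{proposition}

The matrix $W(a)$ is diagonal precisely on $E$. Taking a commutator turns this
into a condition of equality with the identity.

\begin{lemma}[The wall profile]
\label{lem:profile}
There are smooth functions $\kappa,\theta$ supported in $(0,4)$, with
$\int\kappa=0$ and $|\theta|\leq1/2$, such that the propagator
$P(a)\in SL(2,\R)$ of
\begin{equation}
  v'=a\,\kappa(s)\,\sigma_{\theta(s)}\,v
  \label{eq:profile}
\end{equation}
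from $s=0$ to $s=4$ satisfies
\[
  P(a)=I\quad(a\in E),
  \qquad
  \tr P(a)>2\quad(a\in\R\setminus E).
\]
\end{lemma}

\begin{proof}
Let $\theta_0(s)=-\int_{-1}^sq$, so that $\theta_0(\pm1)=0$. The substitution
$v=e^{\theta_0J}y$ turns $v'=a\sigma_{\theta_0}v$ into \eqref{eq:ZS}, and
both equations have propagator $W=W(a)$. Choose a smooth function
$\varrho:[0,1]\to[-1,1]$ equal to $-1$ near $0$ and to $1$ near $1$. Define
\[
  (\kappa,\theta)(s)=
  \begin{cases}
    \bigl(\varrho'(s),\ \theta_0(\varrho(s))\bigr),&0\leq s\leq1,\\
    \bigl(\varrho'(s-1),\ 0\bigr),&1\leq s\leq2,\\
    \bigl(-\varrho'(3-s),\ \theta_0(\varrho(3-s))\bigr),&2\leq s\leq3,\\
    \bigl(-\varrho'(4-s),\ 0\bigr),&3\leq s\leq4.
  \end{cases}
\]
The four propagators are $W,D,W^{-1},D^{-1}$, where $D=e^{2a\sigma}$. Hence
$P=D^{-1}W^{-1}DW$, which is the identity when $B(a)=0$. Multiplying out and
using $\det W=1$ gives
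\[
  \tr P(a)=2+4B(a)^2\sinh^2(2a).
\]
This exceeds $2$ off $E$, because $0\in E$.
\end{proof}

\subsection{Realization in every dimension}

We must now produce \eqref{eq:profile} from a totally symmetric cubic tensor.
This is achieved by tilting the level sets of $s$ so that their normal follows
the angle $\theta(s)$.

\begin{theorem}[Sufficiency of the M\"untz condition]
\label{thm:realization}
Let $E\ni0$ be symmetric and sparse, and let $n\geq2$. There is a smooth
statistical structure on $\R^n$ whose holonomy is given by
\eqref{eq:intro-realization}. In particular its exceptional set is $E$, and
$\nabla^{(a)}$ is the Levi--Civita connection of a metric if and only if
$a\in E$.
\end{theorem}

\begin{proof}
Choose $\delta>0$ with $\delta\sup|(\tan\theta)'|<1$, and work on
$M=\R\times(-\delta,\delta)^{n-1}$, which is diffeomorphic to $\R^n$. The
equation
\[
  x_1=s-x_2\tan\theta(s)
\]
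defines a smooth function $s$ on $M$. We call the set
$\{0\leq s\leq4\}=\{0\leq x_1\leq4\}$ the wall. Since
\[
  \bigl(1-x_2(\tan\theta)'(s)\bigr)\,ds=dx_1+\tan\theta(s)\,dx_2,
\]
the form $ds$ is proportional to
$\nu=\cos\theta(s)\,dx_1+\sin\theta(s)\,dx_2$. Therefore
\[
  T=4\kappa(s)\,ds\otimes\nu\otimes\nu
\]
is a symmetric cubic tensor supported in the wall. Take two small closed balls
disjoint from the wall, one on each side. Let $g$ be Euclidean outside these
balls and have constant curvature $1$ near their centres.

In the wall, the equation for a parallel vector field is
\[
  dv=a\,\kappa(s)\,ds\,\bigl((I_2+\sigma_{\theta(s)})\oplus0_{n-2}\bigr)v.
\]
It has a fundamental matrix $\Phi_a(s)$ depending on $s$ alone, with
$\Phi_a(0)=I$. Since $\int\kappa=0$, the term $I_2$ contributes nothing to the
total transport, and
\[
  \Phi_a(4)=\widetilde P:=P(a)\oplus I_{n-2}.
\]
Place $o$ on the face $s=0$. On both sides of the wall,
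$\nabla^{(a)}=\nabla^{(0)}$. The curvature at the two centres therefore gives
\[
  \mathfrak{so}(n)+\widetilde P^{-1}\mathfrak{so}(n)\widetilde P
  \ \subset\ \hol^{(a)}.
\]
Also $\hol^{(a)}\subset\mathfrak{sl}(n,\R)$, because
$\tr R^{(a)}=a\,d(\tr K)$ and $\tr K=-2\kappa(s)\,ds$ is closed.

If $a\in E$, then $\Phi_a=I$ near both faces. The metric equal to $g$ outside
the wall and to $v\mapsto|\Phi_a^{-1}v|^2$ inside it is smooth and parallel.
Hence $\hol^{(a)}=\mathfrak{so}(n)$.

If $a\notin E$, then $\widetilde P$ has determinant one and is not orthogonal,
so the two copies of $\mathfrak{so}(n)$ differ. The trace-free symmetric
matrices form an irreducible real $\mathfrak{so}(n)$-module, so
$\mathfrak{so}(n)$ is a maximal subalgebra of $\mathfrak{sl}(n,\R)$. Hence
$\hol^{(a)}=\mathfrak{sl}(n,\R)$.
\end{proof}

\subsection{Realization on every surface}

In dimension two the wall can be closed up, because total symmetry places no
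constraint on the trace-free part of $K$. Write
\[
  K_X=K^\circ_X+\tau(X)I,
  \qquad \tr K_X^\circ=0,
  \qquad
  \mathring\nabla^{(a)}=\nabla^{(0)}+aK^\circ.
\]
The transports of $\nabla^{(a)}$ and $\mathring\nabla^{(a)}$ differ by
positive scalars, and their curvatures differ by $a\,d\tau\,I$.

\begin{lemma}[The trace-free part is arbitrary]
\label{lem:free}
On a Riemannian surface, every one-form $K^\circ$ with values in trace-free
self-adjoint endomorphisms comes from a unique symmetric cubic tensor. In an
orthonormal frame,
\begin{equation}
  \tau^\sharp=K^\circ_{e_1}e_1+K^\circ_{e_2}e_2.
  \label{eq:tau}
\end{equation}
\end{lemma}

\begin{proof}
Total symmetry amounts to $K_{e_1}e_2=K_{e_2}e_1$. If $K^\circ$ has rows
$(\varphi_1,\varphi_2)$ and $(\varphi_2,-\varphi_1)$, this equation says
$\tau(e_1)=\varphi_1(e_1)+\varphi_2(e_2)$ and
$\tau(e_2)=\varphi_2(e_1)-\varphi_1(e_2)$, which is \eqref{eq:tau}.
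\end{proof}

\begin{theorem}[Realization on a prescribed surface]
\label{thm:surface-realization}
Let $E\ni0$ be symmetric and sparse. Every connected surface carries a smooth
statistical structure with
\[
  \Hol_0(\nabla^{(a)})=
  \begin{cases}
    SO(2),&a=0,\\
    \R_{>0}\cdot SO(2),&a\in E\setminus\{0\},\\
    GL^+(2,\R),&a\notin E.
  \end{cases}
\]
\end{theorem}

\begin{proof}
In a chart with image $\R^2$, take the annulus $1\leq|x|\leq5$ and a small
closed disc disjoint from it. Choose $g$ Euclidean near both sets, and with
nonzero curvature at some point on each side of the annulus. Put $s=|x|-1$ and
\[
  K^\circ=-\kappa(s)\,ds\otimes\sigma_{\theta(s)}\ \text{ on the annulus},
  \qquad
  K^\circ=df\otimes\sigma\ \text{ on the disc},
\]
with $K^\circ=0$ elsewhere. Here $f$ is smooth, is supported in the interior
of the disc, and has $\partial_1\partial_2f\not\equiv0$.

On the disc, $\mathring\nabla^{(a)}$ has the parallel frame $e^{-af\sigma}$,
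and \eqref{eq:tau} gives $d\tau=-2\partial_1\partial_2f\,dx_1\wedge dx_2$.
Thus $I\in\hol^{(a)}$ for $a\neq0$. On the annulus, $\mathring\nabla^{(a)}$
has a parallel frame that equals $I$ near the inner circle and $P(a)$ near the
outer circle.

If $a\in E$, declare these two frames orthonormal and use $g$ elsewhere. This
defines a $\mathring\nabla^{(a)}$-parallel metric, so
$\hol^{(a)}\subset\R I\oplus\mathfrak{so}(2)$. The curved points supply
$\mathfrak{so}(2)$. If $a\notin E$, they supply two different conjugates of
$\mathfrak{so}(2)$, which generate $\mathfrak{sl}(2,\R)$ as before.
\end{proof}

These structures come from probability models. By L\^e's theorem
\cite{Le2006}, \cite[Theorem~4.10]{AyJostLeSchwachhofer2017}, a compact smooth
statistical manifold, possibly with boundary, has an immersion into the open
probability simplex of a finite set under which the Fisher metric and the
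Amari--\v Cencov tensor pull back to $g$ and $T$. This applies to closed
surfaces in Theorem~\ref{thm:surface-realization}. In the proof of
Theorem~\ref{thm:realization} it applies to a smooth compact convex subset of
$M$ containing the two balls, which has the same holonomy as $M$.

\section{Analytic statistical manifolds}
\label{sec:analytic}

The wall construction compares curvature at distant points. For an analytic
connection on a connected manifold, by contrast, the holonomy algebra at any
point is spanned by the curvature endomorphisms and their covariant
derivatives at that point
\cite[Theorems~II.10.8 and~III.9.2]{KobayashiNomizu1963}. In particular, it
does not change when $M$ is replaced by a connected open subset.

\subsection{Finiteness in every dimension}

\begin{proposition}[A bound depending only on the dimension]
\label{prop:finite}
An analytic statistical manifold of dimension $n$ has at most $n^2(n^2+3)/2$
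exceptional values.
\end{proposition}

\begin{proof}
In a connected chart, consider the matrices obtained by applying the operators
$D_i=\partial_i+[\Gamma_i^{(a)},\,\cdot\,]$ repeatedly to the matrices
$R^{(a)}(\partial_j,\partial_k)$. Their values at any point span $\hol^{(a)}$.
A matrix obtained with $l$ derivatives is a polynomial in $a$ of degree at
most $l+2$, with analytic coefficients.

Let $V_l$ be the span of those with at most $l$ derivatives, over the fraction
field of the ring of such polynomials. If $V_l=V_{l+1}$, then $V_l$ is stable
under every $D_i$ and the sequence is stationary. The final space, of
dimension $r\leq n^2$, thus has a basis among our matrices whose $j$th element
has degree at most $j+1$. All minors of size $r+1$ vanish identically, so
$\dim\hol^{(a)}\leq r$ for every $a$. At a suitable point, some minor of size
$r$ of the basis is a nonzero polynomial in $a$. Its degree is at most
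$r(r+3)/2$, and it vanishes on $E$.
\end{proof}

\subsection{Parallel lines and three conics}

Let $M$ now be an analytic surface. In a local orthonormal frame, write the
connection matrix of $\mathring\nabla^{(a)}$ as
\begin{equation}
  -\tfrac12\bigl(\eta J+a\xi_1S_1+a\xi_2S_2\bigr),
  \qquad
  S_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},
  \quad
  S_2=\begin{pmatrix}-1&0\\0&1\end{pmatrix},
  \label{eq:pencil}
\end{equation}
with real one-forms $\eta,\xi_1,\xi_2$. Since $[J,S_1]=2S_2$, $[J,S_2]=-2S_1$
and $[S_1,S_2]=-2J$, its curvature is
\begin{equation}
  \mathring R^{(a)}
  =-\tfrac12\bigl((d\eta+a^2\xi_1\wedge\xi_2)J
  +a\Sigma_1S_1+a\Sigma_2S_2\bigr),
  \label{eq:pencil-curvature}
\end{equation}
where $\Sigma_1=d\xi_1+\eta\wedge\xi_2$ and $\Sigma_2=d\xi_2-\eta\wedge\xi_1$.
The combination $\Sigma=\Sigma_1S_1+\Sigma_2S_2$ represents the tensor
$-2\,d^{\nabla^{(0)}}K^\circ$.

The two eigenlines of $J$ in $\C^2$ are exchanged by every nonzero real
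trace-free symmetric matrix. Every other complex line is spanned by
$v=(\cos\frac\psi2,\sin\frac\psi2)^\top$ for a unique
$\psi\in\C/2\pi\mathbb Z$. A field of such lines is parallel if and only if
$(Jv)^\top\mathring\nabla^{(a)}v=0$, that is,
\begin{equation}
  d\psi=\eta+a\cos\psi\;\xi_1+a\sin\psi\;\xi_2.
  \label{eq:riccati}
\end{equation}

Let $\mathcal L$ be the set of pairs $(a,\ell)$, where $a>0$ and $\ell$ is a
complex line in $T_oM\otimes\C$ invariant under $\hol^{(a)}$. Equivalently,
$\ell$ is a $\nabla^{(a)}$-parallel complex line field on a fixed simply
connected open set, which may be taken anywhere and as small as we wish.

\begin{proposition}[At most three parallel lines]
\label{prop:trichotomy}
On an analytic statistical surface one of the following holds.
\begin{enumerate}
\item[\textup{(A)}] The set $\mathcal L$ has at most three elements.
\item[\textup{(B)}] There is $a_0>0$ such that $\mathring\nabla^{(a_0)}$ is
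flat and every element of $\mathcal L$ has $a=a_0$.
\item[\textup{(C)}] At each point the endomorphisms $K_X$ commute. Every
$\hol^{(a)}$ is abelian, and its dimension is the same for all $a\neq0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose first that $\Sigma\not\equiv0$. On a small open set, rotate the frame
so that $\Sigma_1=0$ and $\Sigma_2$ vanishes nowhere. Define functions $k,m$
by $d\eta=-k\Sigma_2$ and $\xi_1\wedge\xi_2=-m\Sigma_2$. Then
\[
  \mathring R^{(a)}=-\tfrac12\Sigma_2\bigl(aS_2-(k+a^2m)J\bigr).
\]
Let $(a,\ell)\in\mathcal L$. The line $\ell$ is invariant under this matrix.
It is therefore not an eigenline of $J$, and its angle satisfies
$a\sin\psi=k+a^2m$. Put $t=a^2$ and $w=a\cos\psi$. Then
\begin{equation}
  w^2+(k+tm)^2=t.
  \label{eq:conic-one}
\end{equation}
Differentiating $a\sin\psi=k+tm$ gives $w\,d\psi=dk+t\,dm$. Substituting
\eqref{eq:riccati}, we obtain
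\begin{equation}
  w^2\,\xi_1+m\,tw\,\xi_2+w\,(\eta+k\xi_2)-dk-t\,dm=0.
  \label{eq:conic-two}
\end{equation}
At any fixed point, $(t,w)$ determines $a$, $\cos\psi$ and $\sin\psi$, and
hence determines $(a,\ell)$. It suffices to count the solutions
$(t,w)\in\C^2$ of \eqref{eq:conic-one}--\eqref{eq:conic-two} at one point.

Assume that $m\neq0$ at some point. There $\xi_1,\xi_2$ are independent, so
the two components of \eqref{eq:conic-two} express $w^2$ and $tw$ as affine
functions of $(t,w)$ on the solution set. Equation \eqref{eq:conic-one} then
does the same for $t^2$. The restrictions of $1,t,w$ to the solution set thus
span an algebra, which contains the restriction of every polynomial.
Polynomials take arbitrary values on any four distinct points, so there are at
most three solutions. This is case (A).

Assume instead that $m\equiv0$. Then $t=w^2+k^2$, and \eqref{eq:conic-two} has
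degree at most two in $w$. There are at most two solutions at a suitable
point, unless $\xi_1$, $\eta+k\xi_2$ and $dk$ all vanish identically. In that
case \eqref{eq:pencil} is $-\frac12\xi_2(aS_2-kJ)$ with $k$ constant, and
\[
  R^{(a)}=-\tfrac12\,d\xi_2\,(aS_2-kJ)+a\,d\tau\,I.
\]
The matrices $aS_2-kJ$ and $aI$ are parallel and commute, and they are
independent for $a\neq0$. By \eqref{eq:AS} we are in case (C).

It remains to treat $\Sigma\equiv0$. If $K^\circ\equiv0$, then $T=0$ and (C)
holds. Otherwise, consider $a>0$ with $\mathring R^{(a)}\not\equiv0$. By
analyticity there is an open set on which both $\mathring R^{(a)}$ and
$K^\circ$ are nonzero. By \eqref{eq:pencil-curvature}, a parallel line there
would be an eigenline of $J$. It would then be $\nabla^{(0)}$-parallel as
well, and hence invariant under every $K^\circ_X$, which is impossible.

Thus every element of $\mathcal L$ satisfies
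$d\eta+a^2\xi_1\wedge\xi_2\equiv0$. If this identity holds for no $a>0$, we
have (A). If it holds for exactly one, we have (B). If it holds for two, then
$d\eta=\xi_1\wedge\xi_2=0$ and $R^{(a)}=a\,d\tau\,I$, which gives (C).
\end{proof}

\subsection{The exceptional sets of analytic surfaces}

\begin{theorem}[Seven exceptional connections]
\label{thm:seven}
The exceptional sets of analytic statistical surfaces are exactly the sets
\eqref{eq:intro-seven}. Each set with $1\leq r\leq3$ is realized on the torus,
with $\Hol_0(\nabla^{(a)})=GL^+(2,\R)$ for all $a\notin E$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} In case (C), Theorem~\ref{thm:necessity} gives
$E\subset\{0\}$. Consider cases (A) and (B). Let $\mathfrak g$ be
$\mathfrak{sl}(2,\R)$ if $d\tau\equiv0$, and $\mathfrak{gl}(2,\R)$ otherwise.
Since $\tr R^{(a)}=2a\,d\tau$, we have $\hol^{(a)}\subset\mathfrak g$.

Suppose that $a>0$ does not occur in $\mathcal L$. By Lie's theorem
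$\hol^{(a)}$ is not solvable, so it contains $\mathfrak{sl}(2,\R)$. The trace
formula then gives $\hol^{(a)}=\mathfrak g$. If $a$ does occur in
$\mathcal L$, or if $a=0$, the inclusion is strict. Hence
\begin{equation}
  E=\{0\}\cup\{\pm a:\ (a,\ell)\in\mathcal L\text{ for some }\ell\},
  \label{eq:E-from-L}
\end{equation}
which has at most seven elements.

\emph{Realization.} The choice $T=0$ gives $E=\varnothing$. The Euclidean
plane with $K^\circ=d(x_1x_2)\otimes\sigma$ gives $E=\{0\}$. Now let
$a_1,a_2,a_3>0$, with repetitions allowed. On $(\R/2\pi\mathbb Z)^2$ put
\[
  \psi_1=0,
  \qquad
  \psi_2=\frac{2\pi}3+\frac12\cos x,
  \qquad
  \psi_3=\frac{4\pi}3+\frac12\cos y.
\]
The three cyclic gaps between these angles lie in $(0,\pi)$. The points
$a_j(\cos\psi_j,\sin\psi_j)$ therefore surround the origin and are affinely
independent. Consequently the linear system
\begin{equation}
  d\psi_j=\eta+a_j\cos\psi_j\;\xi_1+a_j\sin\psi_j\;\xi_2,
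  \qquad j=1,2,3,
  \label{eq:linear-system}
\end{equation}
determines analytic one-forms $\eta,\xi_1,\xi_2$. Subtracting the first
equation from the others shows that $(\xi_1,\xi_2)$ and $(d\psi_2,d\psi_3)$
are related by an invertible matrix. In particular
$\xi_1\wedge\xi_2\not\equiv0$.

The form $\eta$ is invariant under $(x,y)\mapsto(-x,-y)$, so its harmonic part
on the flat torus is zero. The Hodge decomposition gives
$-\eta/2={*du}+d\phi$, where $u$ and $\phi$ are analytic by elliptic
regularity. Take $g=e^{2u}(dx^2+dy^2)$, and rotate the frame
$e^{-u}(\partial_x,\partial_y)$ through the angle $\phi$. In the new frame the
Levi--Civita matrix is $({*du}+d\phi)J=-\frac12\eta J$. Define
$K^\circ=-\frac12(\xi_1S_1+\xi_2S_2)$ in this frame, and obtain $T$ from
Lemma~\ref{lem:free}.

By \eqref{eq:riccati}, the system \eqref{eq:linear-system} exhibits three
distinct elements of $\mathcal L$. Case (C) is excluded because
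$\xi_1\wedge\xi_2\not\equiv0$. In case (A) these elements exhaust
$\mathcal L$, and in case (B) every $a_j$ equals $a_0$. In both cases
\eqref{eq:E-from-L} gives $E=\{0,\pm a_1,\pm a_2,\pm a_3\}$.

Finally we arrange that $d\tau\not\equiv0$. In the coordinate frame,
\[
  K^\circ=\sin x\,dx\otimes Y_1+\sin y\,dy\otimes Y_2,
\]
where $Y_1,Y_2$ are pointwise independent trace-free symmetric matrices. At
the origin, \eqref{eq:tau} gives $d\tau=(Y_1-Y_2)_{12}\,dx\wedge dy$. Adding a
constant to $\phi$ conjugates the nonzero matrix $Y_1-Y_2$ by a rotation, so
this entry can be made nonzero.
\end{proof}

A parallel metric of any signature has two complex null lines, and both are
parallel. It therefore contributes two elements to $\mathcal L$. Outside case
(C), this shows that $\nabla^{(a)}$ is locally metric for at most one $a>0$,
and hence for at most three real values of $a$.

\subsection{Closed surfaces}

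Theorem~\ref{thm:surface-realization} shows that topology does not restrict
the exceptional set of a smooth surface. It does restrict that of an analytic
one.

\begin{theorem}[Nonzero Euler characteristic]
\label{thm:closed}
Let $M$ be a closed connected analytic surface with $\chi(M)\neq0$. Every
analytic statistical structure on $M$ has at most three exceptional values.
For each $a_0>0$ there is one with $E=\{0,\pm a_0\}$.
\end{theorem}

\begin{proof}
By Milnor's theorem \cite{Milnor1958}, the tangent bundle of a closed oriented
surface admits a flat connection only if the Euler characteristic vanishes.
Applied to $M$ or to its orientation cover, this excludes case (B). In case
(C) we have $E\subset\{0\}$.

In case (A), fix $a>0$. The real lines invariant under $\hol^{(a)}$ form a
finite set, which is permuted by the full holonomy group. If this set were
nonempty, a finite cover of $M$ would carry a tangent line field, and
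$\chi(M)$ would vanish. So all the lines in $\mathcal L$ are nonreal and occur
in conjugate pairs. Since $|\mathcal L|\leq3$, at most one $a>0$ occurs. The
bound follows from \eqref{eq:E-from-L}.

For sharpness, choose an analytic metric $g$ and an analytic field $Y$ of
trace-free self-adjoint endomorphisms with a nondegenerate zero. These exist
by analytic embedding in Euclidean space \cite{Morrey1958} and $C^1$
approximation by polynomials. Put $H=e^Y$. Since $H$ is positive definite, the
equation
\[
  \nabla^{(0)}_XH=a_0\,(K^\circ_XH+HK^\circ_X)
\]
has a unique self-adjoint solution $K_X^\circ$. It is analytic, and it is
trace-free because $\det H=1$. The equation says that the metric
$g(H\cdot,\cdot)$ is $\mathring\nabla^{(a_0)}$-parallel, so $a_0$ occurs in
$\mathcal L$. At the zero of $Y$ we have $K^\circ_X=\nabla^{(0)}_XY/(2a_0)$.
These endomorphisms span the trace-free self-adjoint ones and do not all
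commute, which excludes (C). Hence $E=\{0,\pm a_0\}$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The possible sets $S=E\cap(0,\infty)$ of positive exceptional values are as
follows:
\[
  \boxed{
  \begin{array}{lcl}
    \text{smooth, any given dimension }n\geq2
      &:&\sum_{a\in S}(1+a)^{-1}<\infty,\\[1mm]
    \text{smooth, any given surface}
      &:&\sum_{a\in S}(1+a)^{-1}<\infty,\\[1mm]
    \text{analytic, unrestricted dimension}
      &:&S\text{ finite},\\[1mm]
    \text{analytic surfaces}
      &:&|S|\leq3,\\[1mm]
    \text{closed analytic surfaces with }\chi\neq0
      &:&|S|\leq1.
  \end{array}}
\]
Each condition is necessary and sufficient. Sufficiency in the third line
follows from Theorem~\ref{thm:seven} by taking products, under which holonomy
dimensions add and exceptional sets combine by union.

For analytic manifolds of a fixed dimension $n\geq3$ we do not know the
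largest possible number of exceptional values. Products and
Proposition~\ref{prop:finite} place it between $6\lfloor n/2\rfloor+1$ and
$n^2(n^2+3)/2$. The surface construction does not extend directly, since
Lemma~\ref{lem:free} fails in higher dimensions. It also remains to determine
the exceptional sets of exponential families, where
Proposition~\ref{prop:stable} shows that every value in $(0,1)$ can appear.

\appendix

\section{A compactly supported potential with prescribed zeros}
\label{app:potential}

We prove Proposition~\ref{prop:potential}. We first construct the desired
coefficient $B$ as a Laplace transform, and then recover $q$ by a contraction
argument.

\subsection{The linear problem}

Let
\[
  f(z)=(1-z^2)\Bigl(\frac{\sinh2z}{2z}\Bigr)^2.
\]
For real $u$ we have $f(iu)=(1+u^2)\sin^2u\,\cos^2u/u^2\in[0,1]$. Indeed, for
$|u|\geq1$ this is at most $(1+u^2)/(4u^2)$, and for $|u|<1$ we use
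$|\sin u|\leq|u|\leq|\tan u|$. Since $f$ has exponential type $4$, the
Phragm\'en--Lindel\"of principle gives $|f(z)|\leq e^{4|\re z|}$.

Choose a nonzero, nonnegative, even smooth function $\beta_0$ supported in
$[-1/2,1/2]$, and set
\[
  G(z)=z^2\Bigl(\int e^{2zx}\beta_0(x)\,dx\Bigr)\prod_jf(z/a_j).
\]
The product converges locally uniformly because $f(z)=1+O(z^2)$. The function
$G$ is entire, even and real on $\R$, and its set of real zeros is exactly
$E$. Integration by parts and $\sum_j1/a_j\leq1/4$ give, for every $l$,
\[
  |G(z)|\leq C_l(1+|z|)^{-l}e^{2|\re z|}.
\]
By the Paley--Wiener theorem,
\begin{equation}
  G(z)=\int e^{2zx}\beta(x)\,dx
  \label{eq:G}
\end{equation}
for a real smooth function $\beta$ supported in $[-1,1]$. After multiplying
$\beta_0$ by a small constant, we may assume $\|\beta\|_\infty\leq1/8$.

\subsection{The off-diagonal coefficient}

Let $q$ be continuous on $\R$ and supported in $[-1,1]$, and let $W(a)$ be the
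propagator of \eqref{eq:ZS}. Expand it in powers of $q$. The matrix $J$
exchanges the two eigenlines of $\sigma$, so only odd powers contribute to the
lower left entry:
\[
  W_{21}(a)=\sum_{k\geq0}(-1)^k
  \int_{s_1<\cdots<s_{2k+1}}
  e^{2a(s_1-s_2+\cdots+s_{2k+1})}\prod_{i=1}^{2k+1}q(s_i)\,ds.
\]
In the $k$th term use the variables $x=s_1-s_2+\cdots+s_{2k+1}$ and
$t_i=s_{i+1}-s_i$. Since $x=s_1+t_2+t_4+\cdots+t_{2k}$, this change of
variables preserves volume, $s_1\leq x\leq s_{2k+1}$, and $s_i=x+L_{k,i}(t)$
for linear forms $L_{k,i}$. The integrand vanishes unless $t$ lies in the
simplex
\[
  \Delta_k=\Bigl\{t\in[0,\infty)^{2k}:\ \sum_it_i\leq2\Bigr\},
  \qquad
  |\Delta_k|=\frac{4^k}{(2k)!}.
\]
Therefore
\begin{equation}
  W_{21}(a)=\int e^{2ax}\bigl(q+\mathcal N(q)\bigr)(x)\,dx,
  \label{eq:W21}
\end{equation}
where
\[
  \mathcal N(q)(x)=\sum_{k\geq1}(-1)^k\int_{\Delta_k}
  \prod_{i=1}^{2k+1}q\bigl(x+L_{k,i}(t)\bigr)\,dt.
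\]
The function $\mathcal N(q)$ is continuous. It is supported in $[-1,1]$
because $s_1\leq x\leq s_{2k+1}$.

\subsection{Solution of the nonlinear problem}

On the ball $\|q\|_\infty\leq1/4$, the Lipschitz constant of $\mathcal N$ in
the supremum norm is at most
\begin{equation}
  \sum_{k\geq1}(2k+1)\,4^{-2k}\,|\Delta_k|
  =\sum_{k\geq1}\frac{2k+1}{4^k(2k)!}<\frac12.
  \label{eq:lipschitz}
\end{equation}
Since $\mathcal N(0)=0$ and $\|\beta\|_\infty\leq1/8$, the map
$q\mapsto\beta-\mathcal N(q)$ is a contraction of this ball. The iterates
$q_0=0$, $q_{j+1}=\beta-\mathcal N(q_j)$ converge uniformly to a solution of
$q+\mathcal N(q)=\beta$.

Each $q_j$ is smooth. Differentiate $\mathcal N(q_j)$ a total of $l\geq1$
times. By \eqref{eq:lipschitz}, the terms in which all derivatives fall on one
factor contribute at most $\frac12\|q_j^{(l)}\|_\infty$. Suppose inductively
that all derivatives of order less than $l$ are bounded by a constant $C$,
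uniformly in $j$. Then
\[
  \|q_{j+1}^{(l)}\|_\infty
  \leq\|\beta^{(l)}\|_\infty+\tfrac12\|q_j^{(l)}\|_\infty
  +\sum_{k\geq1}(2k+1)^l\,C^{2k+1}\,\frac{4^k}{(2k)!},
\]
and the last sum is finite. So the iterates are bounded in every $C^l$ norm,
and their limit $q$ is smooth.

By \eqref{eq:G} and \eqref{eq:W21}, $W_{21}=G$. Conjugating \eqref{eq:ZS} by
$J$ gives $W(-a)=J^{-1}W(a)J$. Hence $W_{22}(a)=W_{11}(-a)$ and
$W_{12}(a)=-G(-a)=-G(a)$, so $W$ has the stated form with $B=G$. Finally,
$0=B(0)=\sin\int q$ and $|\int q|\leq1/2$, which forces $\int q=0$. This
proves Proposition~\ref{prop:potential}.\qed

\end{document}
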